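\documentclass[letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lfmt}{L_{\mathrm{fmt}}}
\newcommand{\Llen}{L_{\mathrm{len}}}

\begin{document}

\title{The Subpacketization Cost of Fixed-Length Answers in Linear Multi-Message Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user privately retrieves $D\geq 2$ out of $K$ messages replicated on $N$ non-colluding servers. The capacity is known when $D$ divides $K$. If the download is allowed to vary, it can be achieved with only $(N-1)/D$ subpackets per message whenever this number is an integer. If the download is fixed, the known lower bound on the number of subpackets is of order $N^{K/D}$, while the Banawan--Ulukus scheme uses at least $N^{K-D+1}/D$.

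This paper studies that gap for linear schemes that achieve capacity exactly, with $D\mid K$. For schemes with a fixed query format, a class that contains the Banawan--Ulukus scheme and its addition-based refinements, we prove for all fixed $N$ and $D$ that the minimum subpacketization is $\Theta(\rho^K)$. Here $\rho=\eta(\eta^d-1)^{1/d}/(\eta-1)$, $\eta=N^{1/D}$, and $d$ is the algebraic degree of $\eta$. In this class, the order $N^{K/D}$ is therefore attainable if and only if $N$ is a perfect $D$th power. The matching scheme uses only additions and is exponentially shorter than the Banawan--Ulukus scheme for every $N\geq 3$.

For arbitrary linear schemes with a fixed download, we determine the exponent within a factor of three and show that $\Omega(1.618^K)$ subpackets are necessary for every fixed $N$ and $D$. We obtain the exact exponent in this larger class for two servers with $D\leq 5$, and when $N$ is a perfect $D$th power.
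\end{abstract}

\section{Introduction}
\emph{Private Information Retrieval (PIR)}~\cite{CGKS1995} lets a user read from a replicated database without telling any server what is being read. For a single demand message, both the capacity~\cite{SJ2017} and the message size needed to reach it are well understood. With $K$ messages and $N$ servers, the required number of symbols per message is $N^{K-1}$ when the download is measured in the worst case~\cite{SJ2017b}, and it drops to $N-1$ when the download is measured on average~\cite{TSC2019}.

In \emph{Multi-message PIR (MPIR)}, the user wants $D$ messages at once. Banawan and Ulukus~\cite{BU2018} found the capacity when $D\geq K/2$ and when $D\mid K$. Their scheme for $D\mid K$ has answers of fixed length, but it splits each message into at least $N^{K-D+1}/D$ subpackets~\cite{H2026}. Wang, Heidarzadeh, and Sprintson~\cite{WHS2022,WHS2025} reached the same capacity with $L$ subpackets when $N=DL+1$, regardless of $K$. Their scheme relies on a variable download. Its whole advantage over the rate $1-1/N$ comes from an event of probability $N^{1-K/D}$ in which one server stays silent.

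This leaves open how many subpackets are needed when every execution must meet the capacity. Issa and Heidarzadeh~\cite{IH2026} gave a lower bound based on the integrality of the answer length, which is of order $N^{K/D}$ for MPIR with $D\mid K$, and an upper bound in the form of an integer program. They attained $N^{K/D}$ when the demand is restricted to a contiguous block~\cite{IH2026b}, and they noted that the tightness of their lower bound is open even for MPIR~\cite[Remark~5]{IH2026}.

In this work, we address this question for linear capacity-achieving schemes with $D\mid K$. We first consider schemes with a fixed query format, which include those constructed in~\cite{BU2018,HWS2025,IH2026}. We find their minimum subpacketization up to a factor that does not depend on $K$. The answer is governed by the arithmetic of the number $N^{1/D}$, and it is not monotone in $N$. For $D=2$, it grows like $3.346^K$ with three servers, like $2^K$ with four, and like $3.618^K$ with five. We then allow arbitrary randomization of the queries and require only that the total download be fixed. In this larger class, we show that the exponent can drop by at most a factor of three, and that it does not drop at all for two servers and $D\leq 5$.

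Our starting point is the linear recurrence that is used to design schemes in~\cite{BU2018,HWS2025,WHS2025}. We show that an arbitrary linear scheme achieving capacity with a fixed download must satisfy a recurrence of the same kind, together with a family of positivity constraints. Combining these constraints with integrality gives the lower bounds. The matching scheme keeps the structure of~\cite{BU2018,HWS2025}, but its parameters are chosen using the geometry of numbers.

\section{Problem Setup}\label{sec:setup}
We write $[i]$ for $\{1,\dots,i\}$. Throughout, $N\geq 2$, $D\geq 2$, and $K\geq 2D$ is a multiple of $D$. Asymptotic notation refers to $K\to\infty$, with implied constants that depend only on $N$ and $D$.

We use the linear model of~\cite{WHS2025}. Each of $N$ non-colluding servers stores $K$ independent messages that are uniform over $\mathbb{F}_q^m$. Each message is split into $L$ equal subpackets, and $L$ is the \emph{subpacketization degree}. The user wants the messages indexed by a uniformly random $D$-subset $W\subset[K]$. These are the \emph{demand messages}, and the others are the \emph{interference messages}. The user sends one query to each server, independently of the messages. Each query specifies a list of $\mathbb{F}_q$-linear combinations of subpackets, which the server returns.

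Let $E=\mathbb{F}_q^{KL}$ be the space of coefficient vectors. For $B\subseteq[K]$, let $E_B$ be the subspace of vectors supported on the messages in $B$, and let $\pi_B$ be the coordinate projection onto $E_B$. Let $V_n\subseteq E$ be the random subspace spanned by the coefficient vectors sent to server $n$.

The \emph{privacy condition} requires each query to be independent of $W$. In particular, the distribution of each $V_n$ is the same for all demands. The \emph{recoverability condition} requires that the answers determine the demand messages, which means that $E_W\subseteq V_1+\dots+V_N$ with probability one. The \emph{rate} is $DL/\E[\sum_n\dim V_n]$. By~\cite{BU2018}, its maximum is the \emph{capacity}
\begin{equation}\label{eq:C}
C=\frac{1-1/N}{1-1/N^{K/D}}.
\end{equation}

We consider two classes of linear protocols.
\begin{itemize}
\item A protocol has \emph{fixed length} if the total download $\sum_n\dim V_n$ is constant. The individual answer lengths and the structure of the queries may be random. Every linear protocol that achieves $C$ in the worst case has fixed length, since its download is at most $DL/C$ and has mean at least $DL/C$.
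\item A protocol has \emph{fixed format} if $\dim\pi_BV_n$ is constant for each $n\in[N]$ and each $B\subseteq[K]$. This holds whenever each server applies a fixed coefficient matrix after the subpackets of each message have been privately permuted or invertibly transformed. No symmetry among servers or messages is assumed.
\end{itemize}

Let $\Llen$ and $\Lfmt$ be the smallest values of $L$ for which the respective class contains a protocol of rate $C$. Fixed format implies fixed length, so $\Llen\leq\Lfmt$. Our goal is to determine how these two quantities grow with $K$.

\section{Main Results}\label{sec:main}
Our results hold over every finite field. Let
\[
\eta:=N^{1/D}\quad\text{and}\quad p:=1-1/\eta.
\]
Let $d$ be the smallest positive integer such that $b:=\eta^d$ is an integer, and define
\begin{equation}\label{eq:rho}
\rho:=\frac{(b-1)^{1/d}}{p}.
\end{equation}

\begin{theorem}\label{thm:1}
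For linear MPIR with $N\geq 2$, $D\geq 2$, and $D\mid K$, the minimum subpacketization degree of a fixed-format capacity-achieving protocol is
\[
\Lfmt=\Theta(\rho^K).
\]
More precisely, $\Lfmt\geq\rho^{K-4D}/D^2$ for all $K\geq 5D$, and $L=O(\rho^K)$ is attained with coefficients in $\{0,1\}$.
\end{theorem}

The upper bound also applies to $\Llen$. The next theorem limits what can be gained by randomizing the format.

\begin{theorem}\label{thm:2}
For linear MPIR with $N\geq 2$, $D\geq 2$, and $D\mid K$, the minimum subpacketization degree of a fixed-length capacity-achieving protocol satisfies the following.
\begin{itemize}
\item[(i)] $\Llen=\Omega\big(\max\{\eta,p^{-1/2}\}^K\big)$.
\item[(ii)] $\Llen=\Omega\big((c_ND/\ln D)^K\big)$, where $c_N>0$ depends only on $N$.
\item[(iii)] If $D\leq 4$, or if $D=5$ and $N\leq 11$, then $\Llen=\Omega(K^{-D}p^{-K})$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:1}
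The lower bound of~\cite{IH2026} is $\Theta(\eta^K)$ in our setting. If $d=1$, then $\rho=\eta$. If $d\geq 2$, then $(\eta-1)^d<b-1$, and hence $\rho>\eta$. Thus, fixed-format protocols meet that bound within a constant factor exactly when $N$ is a perfect $D$th power. By Theorem~\ref{thm:2}, the bound is exponentially loose even for general fixed-length protocols if $\eta<(1+\sqrt5)/2$, or if $D\leq 4$ and $N<2^D$.
\end{remark}

\begin{remark}\label{rem:2}
By~\cite[Eq.~(19)]{H2026}, the scheme of~\cite{BU2018}, with its prescribed parameters, has $L=\Theta(((N-1)/p)^K)$. This base equals $\rho$ for $N=2$ and exceeds it for all $N\geq 3$; see Table~\ref{tab:1}. For fixed $D$ and large $N$, Theorem~\ref{thm:1} reduces the base from about $N$ to $N^{1/D}+O(1)$.
\end{remark}

\begin{remark}\label{rem:3}
Since $\rho<\eta/p$, the base in Theorem~\ref{thm:2}(i) is at least $\rho^{1/3}$. It is also at least $(1+\sqrt5)/2$. For example, when $N=D+1$, fixing the download raises the subpacketization from $1$~\cite{WHS2022,WHS2025} to $\Omega(1.618^K)$, although $\eta\to1$ as $D$ grows. The two theorems give $\Llen^{1/K}\to\rho$ when $N=2$ and $D\leq 5$, and when $N$ is a perfect $D$th power. The ratio of the upper and lower exponents also tends to one as $D\to\infty$ with $N$ fixed, by~(ii), and as $N\to\infty$ with $D$ fixed, by~(i). We do not determine the exact exponent of $\Llen$ for general $N$ and $D$.
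\end{remark}

\begin{table}[t]
\centering
\caption{Bases of exponential growth in $K$ for $D=2$.}
\label{tab:1}
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Lower bound~\cite{IH2026} & $\rho$ (Theorem~\ref{thm:1}) & Scheme of~\cite{BU2018}\\
\hline
2 & 1.414 & 3.414 & 3.414\\
3 & 1.732 & 3.346 & 4.732\\
4 & 2 & 2 & 6\\
5 & 2.236 & 3.618 & 7.236\\
7 & 2.646 & 3.938 & 9.646\\
9 & 3 & 3 & 12\\
\hline
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:1}}
We will use the standard facts that $d\mid D$ and that $X^d-b$ is irreducible over $\mathbb{Q}$. To see them, note that a positive power of the algebraic integer $\eta$ is rational only if it is an integer. Hence the exponents $e$ with $\eta^e\in\mathbb{Q}$ are the multiples of $d$. A monic rational factor of $X^d-b$ of degree $e\geq 1$ has a constant term of absolute value $\eta^e$, which forces $e=d$.

\subsection{Proposed Scheme}\label{subsec:scheme}
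The structure below is that of~\cite{BU2018,HWS2025}. The new ingredient is the choice of parameters in Section~\ref{subsec:choice}.

Let $L_1,\dots,L_K$ be positive integers such that
\begin{equation}\label{eq:rec}
(N-1)L_s=\sum_{j=1}^{D}\binom{D}{j}L_{s+j}
\end{equation}
for all $s\in[K-D]$. For $i\in[D]$, define
\[
y_i:=\sum_{j=0}^{K-D}\binom{K-D}{j}L_{i+j},\qquad e_i:=\binom{D}{i}\frac{y_i}{D}.
\]
Assume that, for all $2\leq i\leq D$,
\begin{equation}\label{eq:cond}
i\mid y_i\quad\text{and}\quad (i-1)e_i\leq(N-1)e_{i-1}.
\end{equation}
Set $L:=N(e_1+\dots+e_D)$. The user privately orders the subpackets of each message, uniformly and independently. A \emph{fresh} subpacket is the next one in this order that has not yet been assigned at any server.

For each nonempty $T\subseteq[K]$, each server returns $L_{|T|}$ sums of \emph{type} $T$. Such a sum contains one subpacket of each message in $T$. The subpackets are assigned as follows.

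\textbf{Step 1.} For each nonempty $J\subseteq[K]\setminus W$, all sums of type $J$ receive fresh subpackets. By~\eqref{eq:rec}, each server has $(N-1)L_{|J|}$ sums whose type is $J\cup I$ for some nonempty $I\subseteq W$. Their interference parts are the type-$J$ sums of the other servers, each used once.

\textbf{Step 2.} Say that a sum of type $T$ has \emph{level} $|T\cap W|$. For each $i$-subset $I\subseteq W$, each server has $y_i$ sums with $T\cap W=I$. Each message in $I$ contributes a fresh subpacket to $y_i/i$ of these sums, in such a way that each sum receives exactly one fresh demand subpacket. At level $i$ of each server, each demand message now has $e_i$ fresh subpackets and $(i-1)e_i$ unfilled positions. These positions receive distinct subpackets of the same message that were fresh at level $i-1$ of the other servers. By~\eqref{eq:cond}, enough such subpackets exist.

\textbf{Step 3.} The user sends each server its list of sums in lexicographic order, and the server returns their values.

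\subsection{Proofs of Recoverability and Privacy}
The user removes the interference from every sum of positive level by subtracting an answer of another server. By induction on the level, each of these sums then reveals its fresh demand subpacket. This gives all $L$ subpackets of each demand message.

No subpacket appears twice at the same server. In particular, a demand message occurs in at most $L$ sums at a server. The same count holds for an interference message, by the symmetry of the types. Every assigned interference subpacket appears at every server, so Step~1 needs at most $L$ subpackets per message. Finally, the types of the sums do not depend on $W$. Because of the private orderings, the positions of each message at a given server are filled by a uniformly random injection into its subpackets, independently across messages. Hence the distribution of each query does not depend on $W$.

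The scheme has fixed format, since $\dim\pi_BV_n$ is the number of sums whose type meets $B$.

\subsection{Proof of Achievable Rate}
Define $L_0$ by~\eqref{eq:rec} with $s=0$, and let $F(t):=\sum_{s=0}^t\binom{t}{s}L_s$. By Vandermonde's identity and~\eqref{eq:rec}, $F(t+D)=NF(t)$ for $0\leq t\leq K-D$. Each server returns $F(K)-F(0)$ sums, of which $F(K)-F(K-D)=D\sum_ie_i$ have positive level. Thus,
\begin{equation}\label{eq:L}
DL=(N-1)F(K),
\end{equation}
and the total download is $NF(K)(1-N^{-K/D})$. The rate is therefore equal to~\eqref{eq:C}.

\subsection{Choice of $L_1,\dots,L_K$}\label{subsec:choice}
Consider the sequences $u_0,u_1,\dots$ that satisfy
\begin{equation}\label{eq:recd}
(b-1)u_s=\sum_{j=1}^{d}\binom{d}{j}u_{s+j}\quad\text{for all } s\geq 0.
\end{equation}
The characteristic polynomial $(1+X)^d-b$ is monic and irreducible, and it divides $(1+X)^D-N$. Hence these sequences also satisfy~\eqref{eq:rec}.

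Let $H$ be the integer companion matrix that maps $(u_s,\dots,u_{s+d-1})$ to $(u_{s+1},\dots,u_{s+d})$. Since $|\det H|=b-1$, the lattice $\Lambda:=H^{K+D}\mathbb{Z}^d$ has covolume $(b-1)^{K+D}$. Minkowski's theorem~\cite{Cassels} states that a lattice of covolume $v$ in $\mathbb{R}^d$ has a nonzero vector of maximum norm at most $v^{1/d}$. Let $w\in\Lambda$ be such a vector.

The vectors $w,Hw,\dots,H^{d-1}w$ belong to $\Lambda$. They are linearly independent, because irreducibility makes every nonzero rational polynomial in $H$ of degree less than $d$ invertible. Consequently, every point of $\mathbb{R}^d$ is within distance
\[
h:=\sum_{i=0}^{d-1}\|H^iw\|_\infty=O\big((b-1)^{K/d}\big)
\]
of $\Lambda$ in the maximum norm. In particular, $\Lambda$ meets $[h,3h]^d$. There is thus an integer solution of~\eqref{eq:recd} whose terms $u_{K+D},\dots,u_{K+D+d-1}$ lie in $[h,3h]$.

Read backward,~\eqref{eq:recd} has positive coefficients, and it is satisfied by $(\eta-1)^s$. Backward induction therefore gives
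\[
0<u_s\leq c\,h\,(\eta-1)^{s-K}\quad\text{for } 0\leq s\leq K+D,
\]
where $c$ depends only on $N$ and $D$. Set $L_s:=D!\,u_s$. The divisibility condition in~\eqref{eq:cond} is then immediate. Positivity and~\eqref{eq:rec} give $Du_{s+1}\leq(N-1)u_s$ for $s\leq K$, so $Dy_i\leq(N-1)y_{i-1}$. Since $(i-1)\binom{D}{i}\leq D\binom{D}{i-1}$, the inequality in~\eqref{eq:cond} follows. Finally,
\[
F(K)\leq D!\,c\,h\,\eta^K(\eta-1)^{-K}=O(\rho^K),
\]
and~\eqref{eq:L} yields $L=O(\rho^K)$.

\subsection{Properties of Capacity-Achieving Protocols}\label{subsec:structure}
Fix any linear fixed-length protocol of rate $C$, with $K\geq 5D$. Statements about random subspaces are understood to hold with probability one. By privacy, a statement about a single $V_n$ that holds under one demand holds under all demands.

We begin with the equality conditions of the converse in~\cite{SJ2017,BU2018}. Conditions of this kind were used to bound the message size of single-message PIR in~\cite{TSC2019,ZX2019}.

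\begin{lemma}\label{lem:tight}
Let $W$ be the demand, and let $B\subseteq[K]\setminus W$ with $|B|\geq D$. The spaces $\pi_BV_1,\dots,\pi_BV_N$ are equal, the spaces $\pi_{B\cup W}V_1,\dots,\pi_{B\cup W}V_N$ are linearly independent, and
\begin{equation}\label{eq:tight}
\sum_{n=1}^N\dim\pi_{B\cup W}V_n=DL+\dim\pi_BV_1.
\end{equation}
\end{lemma}

\begin{proof}
Partition $[K]$ into $D$-subsets $W_1,\dots,W_{K/D}$, and let $B_j:=\bigcup_{i\geq j}W_i$. Write $\overline V:=\sum_nV_n$. Under the demand $W_j$, recoverability gives
\begin{align*}
\sum_n\dim\pi_{B_j}V_n&\geq\dim\pi_{B_j}\overline V=DL+\dim\pi_{B_{j+1}}\overline V\\
&\geq DL+\frac1N\sum_n\dim\pi_{B_{j+1}}V_n.
\end{align*}
By privacy, the expectations of these inequalities can be chained, and they give $\E[\sum_n\dim V_n]\geq DL/C$. Since the rate is $C$, every inequality is an equality, for every partition.

Equality in the second inequality for $j=1$ proves the first claim. Equality in the first inequality for $j=K/D-1$ proves independence when $|B|=D$. For larger $B$, suppose that $\sum_n\pi_{B\cup W}v_n=0$ with $v_n\in V_n$. Then $\pi_{B'\cup W}v_n=0$ for every $n$ and every $D$-subset $B'\subseteq B$, so $\pi_{B\cup W}v_n=0$. The two claims and $E_W\subseteq\overline V$ imply~\eqref{eq:tight}.
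\end{proof}

Let $K_0:=K-3D$, and let $B_0$ consist of the last $2D$ elements of $[K]$. Set
\[
M:=\frac{DL}{N-1}\quad\text{and}\quad M_0:=\frac{M}{N^2}.
\]
For disjoint $A,B\subseteq[K_0]$, define
\begin{align*}
z_n(B)&:=M-\dim\pi_{B\cup B_0}V_n,\\
\Delta_n(A,B)&:=\sum_{A'\subseteq A}(-1)^{|A'|}z_n(B\cup A').
\end{align*}

\begin{lemma}\label{lem:pos}
If $D$ divides $|B|$, then $z_n(B)=M_0\eta^{-|B|}$. Moreover, $\Delta_n(A,B)\geq 0$ for all disjoint $A,B\subseteq[K_0]$, and $\Delta_n(A,B)$ is an integer when $A\neq\emptyset$.
\end{lemma}

\begin{proof}
The total download is always $DL/C=NM(1-N^{-K/D})$. By~\eqref{eq:tight} and privacy, it follows that $\dim\pi_SV_n=M(1-N^{-j})$ for all $n$ and all sets $S$ of size $jD$ when $j=K/D-1$. Repeated use of~\eqref{eq:tight} and privacy extends this identity to $j=K/D-2,\dots,1$. This proves the first claim. It also shows that $\Delta_n(\emptyset,B)=z_n(B)\geq z_n([K_0])>0$.

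Fix $n$, and write $V(T):=V_n\cap E_T$. Let $T\subseteq[K]\setminus B_0$, $k\in T$, and $A\subseteq T\setminus\{k\}$. We claim that
\begin{equation}\label{eq:dist}
V(T\setminus\{k\})\cap\sum_{i\in A}V(T\setminus\{i\})=\sum_{i\in A}V(T\setminus\{i,k\}).
\end{equation}
The right side is clearly contained in the left. Since~\eqref{eq:dist} concerns only $V_n$, we may prove the other inclusion under a demand $W$ consisting of $k$ and $D-1$ elements of $B_0$.

Let $v=\sum_{i\in A}v_i$ belong to the left side, with $v_i\in V(T\setminus\{i\})$. Let $v_i'$ be obtained from $v_i$ by setting its $k$th block to zero. Then $v=\sum_iv_i'$. Since $E_W\subseteq\sum_lV_l$, we can write $v_i'=\sum_lv_{i,l}$ with $v_{i,l}\in V_l$. The vector $v_i'$ vanishes on the complement of $T\setminus\{i,k\}$, and the projections of the $V_l$ onto this complement are independent by Lemma~\ref{lem:tight}. Hence each $v_{i,l}$ lies in $E_{T\setminus\{i,k\}}$. The $V_l$ are themselves independent and $v\in V_n$, so $v=\sum_iv_{i,n}$. This proves~\eqref{eq:dist}.

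Let $\delta(T,A)$ be the codimension of $\sum_{i\in A}V(T\setminus\{i\})$ in $V(T)$. By~\eqref{eq:dist},
\[
\delta(T,A\cup\{k\})=\delta(T,A)-\delta(T\setminus\{k\},A).
\]
Induction on $|A|$ gives
\[
\delta(T,A)=\sum_{A'\subseteq A}(-1)^{|A'|}\dim V(T\setminus A').
\]
Now take $T=[K]\setminus(B\cup B_0)$. By rank--nullity, $z_n(B\cup A')=M-\dim V_n+\dim V(T\setminus A')$. For $A\neq\emptyset$, the term $M-\dim V_n$ cancels in the alternating sum. Thus $\Delta_n(A,B)=\delta(T,A)$, which is a nonnegative integer.
\end{proof}

From now on, $z$ and $\Delta$ denote $z_n$ and $\Delta_n$ for a uniformly random server $n$. Their distribution does not depend on the demand. Since
\[
\Delta(A,B)=\Delta(A\cup\{k\},B)+\Delta(A,B\cup\{k\})
\]
for $k\notin A\cup B$, Lemma~\ref{lem:pos} shows that $\Delta$ is nonincreasing in both arguments.

For $R\subseteq[K_0]$, say that a random variable $Y$ \emph{avoids} $R$ if it is a function of the values $z(S)$ with $S\cap R=\emptyset$. Under a demand $W\subseteq R$, such a function takes the same value at all servers, by Lemma~\ref{lem:tight}. Also,~\eqref{eq:tight} gives $\sum_nz_n(B\cup W)=z_1(B)$ for $B\subseteq[K_0]\setminus W$. Averaging over the servers, we obtain
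\begin{equation}\label{eq:mart}
\E[Yz(B\cup W)]=\frac1N\,\E[Yz(B)].
\end{equation}

The next lemma describes the solutions of this relation. The symbol $\omega$ always denotes a $D$th root of unity, and we set $p_\omega:=1-\omega/\eta$. Note that $p_1=p$ and $|p_\omega|>p$ for $\omega\neq 1$.

\begin{lemma}\label{lem:fourier}
Let $R$ be a set of size $r\geq 2D$. Let $g$ be a complex function on its subsets such that $g(S\cup W)=g(S)/N$ for all disjoint $S,W\subseteq R$ with $|W|=D$. Then $g(S)$ depends only on $|S|$. Writing $g(t)$ for its value on $t$-subsets, the quantity
\begin{equation}\label{eq:hat}
\hat g_\omega:=\frac1D\sum_{t=t_0}^{t_0+D-1}(\eta/\omega)^tg(t)
\end{equation}
is the same for all $0\leq t_0\leq r-D+1$. If, in addition, $\sum_{A'\subseteq A}(-1)^{|A'|}g(S\cup A')\geq 0$ for all disjoint $A,S\subseteq R$, then
\begin{equation}\label{eq:pin}
|\hat g_\omega|\,|p_\omega|^{r-D}\leq\hat g_1\,p^{r-D}.
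\end{equation}
\end{lemma}

\begin{proof}
For $t<D$, any two $t$-subsets lie in a common $(t+D)$-subset, so $g$ takes the same value on them. Larger sets reduce to this case by removing $D$-subsets. Thus $g$ depends only on the size, and $\eta^tg(t)$ has period $D$. It follows that~\eqref{eq:hat} does not depend on $t_0$, and that $g(t)=\sum_\omega\hat g_\omega(\omega/\eta)^t$.

For $|A|=r-D$ and $|S|=t<D$, the alternating sum in the statement equals
\[
x_t:=\sum_\omega\hat g_\omega\,p_\omega^{r-D}(\omega/\eta)^t.
\]
Hence $\hat g_\omega p_\omega^{r-D}=\frac1D\sum_{t=0}^{D-1}(\eta/\omega)^tx_t$. If every $x_t$ is nonnegative, the triangle inequality gives~\eqref{eq:pin}.
\end{proof}

By~\eqref{eq:mart} and Lemma~\ref{lem:pos}, the function $g(B):=\E[z(B)]$ satisfies all hypotheses of Lemma~\ref{lem:fourier} on $[K_0]$. Denote its coefficient $\hat g_1$ by $\gamma$. Since $0<z(B)\leq M_0$, taking $t_0=0$ in~\eqref{eq:hat} gives
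\begin{equation}\label{eq:gamma}
0<\gamma\leq NM_0=\frac{DL}{N(N-1)}.
\end{equation}

\subsection{Proof of the Lower Bound}
Suppose now that the protocol has fixed format. Each $z_n(B)$ is then a constant in $M+\mathbb{Z}$, so $N(N-1)g(t)$ is an integer for every $t$. Let $s:=K_0-D=K-4D$. Taking $t_0=s$ in~\eqref{eq:hat} and using $\omega^s=1$, we get
\[
\hat g_\omega=\frac{\eta^s\,f(\eta/\omega)}{DN(N-1)},
\]
where $f$ is a polynomial with integer coefficients that does not depend on $\omega$.

By~\eqref{eq:gamma}, $f(\eta)\neq 0$. The conjugates of $\eta$ are the numbers $\eta/\omega$ with $\omega^d=1$. Therefore $\prod_{\omega^d=1}f(\eta/\omega)$ is the norm of a nonzero algebraic integer, and its absolute value is at least one. Moreover,
\[
\prod_{\omega^d=1}p_\omega=1-\eta^{-d}=\frac{b-1}{\eta^d}.
\]
Multiplying~\eqref{eq:pin} over these $d$ roots of unity and taking the $d$th root, we obtain
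\[
\gamma\,p^s\geq\frac{(b-1)^{s/d}}{DN(N-1)}.
\]
Together with~\eqref{eq:gamma}, this gives $L\geq\rho^{K-4D}/D^2$ and completes the proof of Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}
We keep the notation of Section~\ref{subsec:structure} and assume that $K$ is large. Since $L=\Theta(M_0)$, it suffices to bound $M_0$ from below. By Lemma~\ref{lem:pos}, $z([K_0])=M_0\eta^{-K_0}$, and this number is a positive multiple of $1/(N-1)$. Hence $M_0=\Omega(\eta^K)$. This is the usual integrality bound~\cite{SJ2017b,IH2026}.

For the remaining bounds, the norm argument is unavailable, because the expected ranks need not have bounded denominators. We use~\eqref{eq:mart} with nonconstant $Y$ instead.

Fix $R\subseteq[K_0]$ of size $r\geq 2D$, and let $R_t$ consist of its first $t$ elements. For $B\subseteq[K_0]\setminus R$, define
\begin{align}
Z_\omega(B)&:=\frac1D\sum_{t=0}^{D-1}(\eta/\omega)^{|B|+t}z(B\cup R_t),\nonumber\\
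U_\omega(B)&:=\sum_{B'\subseteq B}(-\omega/\eta)^{|B'|}Z_\omega(B')\label{eq:U1}\\
&\phantom{:}=\frac1D\sum_{t=0}^{D-1}(\eta/\omega)^t\Delta(B,R_t).\label{eq:U2}
\end{align}
Summing over the roots of unity gives
\begin{equation}\label{eq:sum}
\sum_\omega Z_\omega(B)=M_0,\quad \sum_\omega(\omega/\eta)^{|B|}Z_\omega(B)=z(B).
\end{equation}
The first identity uses the first claim of Lemma~\ref{lem:pos}, and hence the fixed length. By Lemma~\ref{lem:fourier}, $\E[Z_1(B)]=\gamma$ for every $B$, so
\begin{equation}\label{eq:mean}
\E[U_1(B)]=\gamma\,p^{|B|}.
\end{equation}
If $Y\geq 0$ avoids $R$, then $S\mapsto\E[Y\Delta(B,S)]$ satisfies all hypotheses of Lemma~\ref{lem:fourier} on $R$. Therefore, for $\omega\neq 1$,
\begin{equation}\label{eq:eps}
\big|\E[YU_\omega(B)]\big|\leq\varepsilon\,\E[YU_1(B)],
\end{equation}
where $\varepsilon:=e^{-\ell(r-D)}$ and $\ell:=\min_{\omega\neq1}\ln(|p_\omega|/p)>0$.

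\subsection{Proofs of (i) and (ii)}
Partition $[K_0]$ into $R$, a set $R'$ of size $2D$, and a nonempty set $A$ of size $a=K-5D-r$. Define $Z'(B)$ in the same way as $Z_1(B)$, with $R'$ in place of $R$.

We first show that, for $B,B'\subseteq A$, the correlation $\E[Z'(B')Z_\omega(B)]$ depends only on $I:=B\cap B'$ and $\omega$. The variable $Z'(B')$ avoids $(A\setminus B')\cup R$. By~\eqref{eq:mart}, the first part of Lemma~\ref{lem:fourier} applies on this set to $S\mapsto\E[Z'(B')z(I\cup S)]$. Comparing $t_0=|B\setminus I|$ with $t_0=0$ in~\eqref{eq:hat} shows that $B$ may be replaced by $I$. Similarly, $Z_\omega(I)$ avoids $(A\setminus I)\cup R'$, so $B'$ may then be replaced by $I$.

By M\"obius inversion, there are numbers $v_\omega(I)$ such that
\begin{equation}\label{eq:corr}
\E[Z'(B')Z_\omega(B)]=\sum_{I\subseteq B\cap B'}v_\omega(I).
\end{equation}
By~\eqref{eq:sum}, the sum of the left side over $\omega$ is always $M_0\gamma$. Hence
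\begin{equation}\label{eq:vsum}
\sum_\omega v_\omega(I)=\begin{cases}M_0\gamma&\text{if } I=\emptyset,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

We next express these correlations in the $p$-biased Fourier basis (see, e.g.,~\cite{ODonnell}). Let $P(T):=p^{|T|}(1-p)^{a-|T|}$ for $T\subseteq A$. Let $\chi_k(T)$ be $1$ if $k\notin T$ and $-(1-p)/p$ if $k\in T$. The products $\chi_I:=\prod_{k\in I}\chi_k$ are orthogonal under $P$. Define
\begin{align*}
Y_T&:=\frac1D\sum_{t=0}^{D-1}\eta^t\Delta\big(T,(A\setminus T)\cup R'_t\big)\\
&\phantom{:}=\sum_{A\setminus T\subseteq B'\subseteq A}(-1)^{|B'\cap T|}\eta^{-|B'|}Z'(B'),
\end{align*}
and let $G_\omega(T):=\E[Y_TU_\omega(A)]/P(T)$. Since $Y_T\geq 0$ avoids $R$, inequality~\eqref{eq:eps} gives
\begin{equation}\label{eq:dom}
|G_\omega(T)|\leq\varepsilon\,G_1(T)\quad\text{for all } T \text{ and } \omega\neq 1.
\end{equation}

In $Y_T$, the coefficients of the terms with $B'\supseteq I$ sum to $P(T)\chi_I(T)$. This is checked one coordinate at a time, using $1/\eta=1-p$. In $U_\omega(A)$, the corresponding coefficients sum to $(-\omega/\eta)^{|I|}p_\omega^{a-|I|}$. Thus,~\eqref{eq:corr} yields
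\[
G_\omega=\sum_{I\subseteq A}v_\omega(I)\,(-\omega/\eta)^{|I|}\,p_\omega^{a-|I|}\,\chi_I.
\]
Let $\lambda_\omega:=p/p_\omega$, and let $\Phi_\omega$ be the linear operator that multiplies $\chi_I$ by $\omega^{-|I|}\lambda_\omega^{a-|I|}$. Then~\eqref{eq:vsum} becomes
\begin{equation}\label{eq:fixed}
G_1=M_0\gamma p^a-\sum_{\omega\neq1}\Phi_\omega G_\omega.
\end{equation}

Integrality enters at the single point $T=A$. If $U_1(A)>0$, then some $\Delta(A,R_t)$ is positive by~\eqref{eq:U2}. In that case $\Delta(A,\emptyset)\geq 1$, and so $Y_A\geq 1/D$. With~\eqref{eq:mean}, this gives
\begin{equation}\label{eq:peak}
G_1(A)\geq\frac{\E[U_1(A)]}{Dp^a}=\frac{\gamma}{D}.
\end{equation}

\subsubsection*{Proof of (i)}
Since $|\lambda_\omega|\leq 1$, each $\Phi_\omega$ is a contraction on $L^2(P)$. Choose $r\geq 2D$, depending only on $N$ and $D$, such that $(D-1)\varepsilon\leq 1/2$. By~\eqref{eq:dom} and~\eqref{eq:fixed}, $\|G_1\|_2\leq 2M_0\gamma p^a$. By~\eqref{eq:peak}, $\|G_1\|_2\geq p^{a/2}\gamma/D$. Hence
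\[
M_0\geq\frac{p^{-a/2}}{2D}=\Omega(p^{-K/2}).
\]
Together with $M_0=\Omega(\eta^K)$, this proves (i).

\subsubsection*{Proof of (ii)}
For $1\leq\beta\leq p^{-1/2}$, consider the norm $\|G\|:=\max_T\beta^{-|T|}|G(T)|$. The operator $\Phi_\omega$ is the $a$-fold tensor power of
\[
\begin{bmatrix}
\omega^{-1}p+\lambda_\omega(1-p)&(\lambda_\omega-\omega^{-1})p\\
(\lambda_\omega-\omega^{-1})(1-p)&\omega^{-1}(1-p)+\lambda_\omega p
\end{bmatrix},
\]
where the first index means that the coordinate is not in $T$. The diagonal entries have modulus at most one. In one coordinate, the operator norm is therefore at most $\max\{1+2p\beta,1+2/\beta\}=1+2/\beta$. Thus $\|\Phi_\omega\|\leq e^{2K/\beta}$.

Suppose that $\beta\ell>2$. We can then choose $r=2K/(\beta\ell)+O(1)$ such that $(D-1)\varepsilon e^{2K/\beta}\leq 1/2$. As before, $\|G_1\|\leq 2M_0\gamma p^a$, and~\eqref{eq:peak} gives
\[
M_0\geq\frac{(\beta p)^{-a}}{2D},\quad\text{where } a=\Big(1-\frac{2}{\beta\ell}\Big)K-O(1).
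\]
For fixed $N$ and $D\to\infty$, we have $Dp\to\ln N$ and $\ell\to\frac12\ln(1+4\pi^2/\ln^2N)>0$. For all sufficiently large $D$, the choice $\beta=\ln D$ is therefore admissible and satisfies $\beta p\geq 1/D$. Since $p\leq(\ln N)/D$, the resulting base is
\[
(\beta p)^{-1+2/(\beta\ell)}\geq\frac{e^{-2/\ell}}{\ln N}\cdot\frac{D}{\ln D}.
\]
The finitely many remaining values of $D$ are covered by decreasing $c_N$.

\subsection{Proof of (iii)}
Under the stated conditions, $2\eta\cos(2\pi/D)\leq 1$. Hence $|p_\omega|\geq 1$ for all $\omega\neq 1$, and so $\varepsilon\leq p^{r-D}$. We consider two cases.

First, suppose that $z(B)$ is constant for every $B$ with $|B|\leq K_0-2D$. Take $r=3D$ and $A=[K_0]\setminus R$. Then $U_1(A)$ is constant, and it equals $\gamma p^{|A|}>0$ by~\eqref{eq:mean}. By~\eqref{eq:U2} and Lemma~\ref{lem:pos}, it is at least $1/D$. With~\eqref{eq:gamma}, this gives $M_0=\Omega(p^{-K})$.

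Otherwise, let $A$ be a smallest set for which $z(A)$ is not constant. Its size $a$ satisfies $1\leq a\leq K_0-2D$. Take $R=[K_0]\setminus A$. Choose two values that $z(A)$ takes with positive probability. For a random variable $X$, let $\partial X$ be the difference of the conditional expectations of $X$ given these two values. Since $z(A)\in M+\mathbb{Z}$, we have $|\partial z(A)|\geq 1$.

Let $B\subseteq A$. If $|B|\leq a-D$, then $U_\omega(B)$ involves only sets of size less than $a$, so $\partial U_\omega(B)=0$. If $|B|>a-D$, choose $B^-\subseteq B$ of size $\max\{a-D,0\}$. The variable $\Delta(B^-,\emptyset)$ is constant. By~\eqref{eq:U2},~\eqref{eq:mean}, and the monotonicity of $\Delta$,
\begin{align*}
U_1(B)&\leq N\Delta(B^-,\emptyset)\\
&\leq ND\,\E[U_1(B^-)]\leq ND\gamma p^{a-D}.
\end{align*}
The indicators of the two conditioning events avoid $R$. Hence~\eqref{eq:eps} gives, for $\omega\neq 1$,
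\[
|\partial U_\omega(B)|\leq 2\varepsilon ND\gamma p^{a-D}\leq 2ND\gamma p^{K_0-2D}.
\]
At most $K^D$ subsets of $A$ have size greater than $a-D$. Applying M\"obius inversion to~\eqref{eq:U1} and using~\eqref{eq:gamma}, we obtain
\[
\eta^{-a}|\partial Z_\omega(A)|=O(K^DM_0p^K)
\]
for every $\omega\neq 1$. The first identity in~\eqref{eq:sum} extends this bound to $\omega=1$. The second identity then gives
\[
1\leq|\partial z(A)|=O(K^DM_0p^K),
\]
which completes the proof of Theorem~\ref{thm:2}.

\section{An Illustrative Example}
Let $N=7$, $K=8$, and $D=2$, so that $\eta=\sqrt7$ and $C=343/400$. The recurrence~\eqref{eq:rec} reads $6L_s=2L_{s+1}+L_{s+2}$, and its characteristic roots are $\sqrt7-1$ and $-\sqrt7-1$.

The scheme of~\cite{BU2018} starts from $L_8=6^6$ and $L_7=0$, and runs the recurrence backward. Positivity is then automatic, and integrality is secured by the large initial value. By~\cite{H2026}, its subpacketization degree is at least $1{,}949{,}612$.

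In the forward direction, integrality is automatic and positivity is the constraint. The negative root has the larger modulus, so the sequence remains positive for many steps only if $L_2/L_1$ is close to $\sqrt7-1\approx1.646$. The ratio $5/3$ suffices for eight steps:
\[
(L_1,\dots,L_8)=(6,10,16,28,40,88,64,400).
\]
The next term would be $-416$, so a larger $K$ calls for a better rational approximation. The norm argument in the proof of Theorem~\ref{thm:1} shows that no fixed-format linear protocol can escape this approximation problem.

For the values above, $y_1=2058$ and $y_2=3430$. Hence $e_1=2058$ and $e_2=1715$, and~\eqref{eq:cond} holds. The subpacketization degree is
\[
L=7\times(2058+1715)=26{,}411,
\]
which is more than $73$ times smaller than that of~\cite{BU2018}. Each server returns $\sum_s\binom{8}{s}L_s=8800$ sums, so the rate is
\[
\frac{2\times 26{,}411}{7\times 8800}=\frac{343}{400}
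\]
in every execution. For comparison, the scheme of~\cite{WHS2025} attains this rate on average with $L=3$, and its worst-case rate is $6/7$.

\end{document}
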